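# DOMINATION AND COMPUTATION OF VECTOR-VALUED EQUILIBRIA UNDER GENERALIZED MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oettli derived the existence of pseudomonotone vector-valued equilibria from a scalar theorem. We ask whether such equilibria can also be computed by scalar means. First we show that his hypotheses give more than existence: the points that dominate a given non-solution accumulate at a solution. Next we consider pseudomonotone, cone-convex, Lipschitz problems on a convex body in $\mathbf R^n$. An $\varepsilon$-solution is found from $O(n\log(1/\varepsilon))$ scalar convex minimizations and subgradients if there are two criteria or, for an arbitrary solid cone, if the solution is unique. Finally, when the number of criteria is part of the input, it is PPAD-hard to find a solution that is at least as good as a given point, even approximately and for affine monotone data.

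## 1. The problem

We use the framework of Oettli [12]:

$K$ is a nonempty convex subset of a real topological vector space;

$Z$ is a locally convex space;

$P\neq Z$ is a closed convex cone in $Z$, and $c\in\operatorname{int}P$.

The relations $z\succeq0$, $z\succ0$, $z\preceq0$, $z\prec0$ mean that $z$ lies in $P$, $\operatorname{int}P$, $-P$, $-\operatorname{int}P$, respectively. The set $B:=\{\lambda\in Z^*\mid \lambda\ge0\text{ on }P,\ \langle\lambda,c\rangle=1\}$ is weak\* compact. Put
$$\psi(z):=\max_{\lambda\in B}\langle\lambda,z\rangle,\qquad \varphi(z):=\min_{\lambda\in B}\langle\lambda,z\rangle .$$
The four relations are then equivalent to $\varphi(z)\ge0$, $\varphi(z)>0$, $\psi(z)\le0$, $\psi(z)<0$; see [12, Section 3].

Given $F:K\times K\to Z$, we look for $x^*\in K$ with
$$F(x^*,y)\not\prec0\quad\forall y\in K. \tag{1}$$
A stronger requirement is
$$F(x^*,y)\succeq0\quad\forall y\in K. \tag{2}$$
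A point $x\in K$ is an *$\varepsilon$-solution* of (1) if $\psi(F(x,y))\ge-\varepsilon$ for all $y\in K$. Following [3], we call $F$ *pseudomonotone* if
$$F(y,x)\succ0\ \Longrightarrow\ F(x,y)\prec0. \tag{3}$$

The existence proofs in [3] and [12] rest on the KKM lemma and give no efficient method. Without some monotonicity there is none, since Brouwer fixed points require exponentially many function evaluations [8]. For scalar Lipschitz variational inequalities, a cutting-plane method with complexity polynomial in $n$ and $\log(1/\varepsilon)$ is given in [1]. It requires a Minty solution, which scalar pseudomonotonicity provides.

This method does not carry over directly. The sets $\{x\mid F(y,x)\not\succ0\}$, which contain all solutions, need not be convex. Nor is (3) inherited by the functions $\langle\lambda,F\rangle$: for $P=\mathbf R^2_+$, the pair $F=(f,-f)$ satisfies (3) for every $f$.

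Section 2 proves a domination theorem under Oettli's hypotheses. Section 3 gives a scalar procedure that needs no monotonicity. In Section 4 we show that this procedure solves convex Lipschitz problems with two criteria, and also those with an arbitrary cone and a unique solution. Section 5 shows that the solutions provided by the domination theorem are hard to find in general. We do not settle whether a bound polynomial in $n$ and $\log(1/\varepsilon)$ holds for (1) with three or more criteria and an arbitrary solution set.

## 2. The domination theorem

For $f,g:K\times K\to\mathbf R$ write
$$W(x):=\{y\in K\mid f(x,y)<0\},\qquad N(y):=\{x\in K\mid g(y,x)>0\},$$
and let $S:=\{x\in K\mid W(x)=\emptyset\}$.

**Theorem 1.** *Assume that, for all $x,y\in K$:*

(i) $f(x,x)\ge0$ *and* $g(x,x)\ge0$;

(ii) $N(y)$ *is open in* $K$;

(iii) $W(x)$ *is convex;*

(iv) $g(y,x)>0$ *implies* $f(x,y)<0$;

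(v) *if $u\in\,]x,y[$ and $f(u,y)<0$, then $g(u,x)>0$;*

(vi) $\{\xi\in[x,y]\mid f(\xi,y)<0\}$ *is open in* $[x,y]$;

(vii) *for some compact set $C\subseteq K$, closed in $K$, and some $y^*\in C$, we have $f(\xi,y^*)<0$ whenever $\xi\in K\setminus C$.*

*Then, for every $x_0\in K\setminus S$, the closure in $K$ of $\{z\in K\mid g(z,x_0)>0\}$ meets $S$. In particular, the closure of $W(x_0)$ meets $S$.*

*Proof.* Let $x\notin S$ and $y\in W(x)$. By (i), $y\ne x$. By (vi) and (v),
$$g\big(x+t(y-x),\,x\big)>0\quad\text{for all small }t>0. \tag{4}$$
Hence the sets $N(u)$, $u\in K$, cover $K\setminus S$.

Let $E$ be the closure in $K$ of $\{z\mid g(z,x_0)>0\}$. By (4), $x_0\in E$. Suppose that $E\cap S=\emptyset$. Then $U_0:=K\setminus E$ and the sets $N(u)$ form an open cover of $K$. Choose $y_1,\dots,y_{k-1}$ such that $U_0$ and the sets $U_j:=N(y_j)$ cover $C$. Put
$$y_0:=x_0,\qquad y_k:=y^*,\qquad U_k:=K\setminus C.$$
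The open sets $U_0,\dots,U_k$ cover $K$. By (iv) and (vii),
$$x\in U_j,\ j\ge1\ \Longrightarrow\ y_j\in W(x). \tag{5}$$

On the standard simplex $\Delta\subseteq\mathbf R^{k+1}$ let $\pi(\mu):=\sum_j\mu_jy_j$. Take a continuous partition of unity $(\beta_j)$ subordinate to the sets $\pi^{-1}(U_j)$. By Brouwer's theorem, the map $(\beta_0,\dots,\beta_k):\Delta\to\Delta$ has a fixed point $\mu$. The point $z:=\pi(\mu)$ lies in $U_j$ whenever $\mu_j>0$.

If $\mu_0=0$, then (5) and (iii) give $z\in W(z)$, contrary to (i). If $\mu_0=1$, then $x_0=z\in U_0$, contrary to $x_0\in E$. In the remaining case, (5) and (iii) give
$$z=\mu_0x_0+(1-\mu_0)y\quad\text{with } y\in W(z).$$
Since $y\neq z$, we have $z\in\,]x_0,y[$. Now (v) yields $g(z,x_0)>0$, contrary to $z\in U_0$.

Thus $E\cap S\neq\emptyset$. The last assertion follows from (iv). □

*Remark 1.* Conditions (i)–(vii) are equivalent to the hypotheses of [12, Theorem 1], where the conclusion is $S\ne\emptyset$. The fifth condition there is written differently. Its conclusion, taken at $\xi=u$, contradicts (i), so its premise can never hold, and this is our (v).

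The use of a partition of unity is due to Browder [4]. The closest earlier statements known to us are the domination property in vector optimization [11], which relies on transitivity, and the localization theorem of Beyn and Rieger [2] for relaxed one-sided Lipschitz inclusions.

Take now $f:=\psi\circ F$ and $g:=\varphi\circ F$. Then $S$ is the solution set of (1), and (i)–(vii) become the hypotheses of [12, Corollary 1].

**Corollary 1.** *Let $\psi\circ F$ and $\varphi\circ F$ satisfy* (i)–(vii). *Let $x_0\in K\setminus S$, and let $\{y\in K\mid F(x_0,y)\preceq0\}$ be closed in $K$. Then* (1) *has a solution $x^*$ with $F(x_0,x^*)\preceq0$.*

From here on, $K\subseteq\mathbf R^n$ is compact and convex, with nonempty interior and Euclidean diameter at most $D$. We use the following hypothesis.

**(H)** $F$ is pseudomonotone and $F(x,x)=0$ on $K$. For every $\lambda\in B$, the function $\langle\lambda,F(x,y)\rangle$ is convex in $y$ and $L$-Lipschitz in each of $x$ and $y$.

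No differentiability is assumed.

**Corollary 2.** *Assume* (H). *Then for every $x_0\in K$ there is a solution $x^*$ of* (1) *with $F(x_0,x^*)\preceq0$. If* (1) *has only one solution, this point also solves* (2).

*Proof.* The functions $\psi\circ F$ and $\varphi\circ F$ are continuous and vanish on the diagonal, and the first is convex in its second argument. This gives (i), (ii), (iii) and (vi). Condition (iv) is (3), and (vii) holds with $C=K$. For $u=(1-t)x+ty$, $0<t<1$, and $\lambda\in B$, convexity gives
$$0\le(1-t)\langle\lambda,F(u,x)\rangle+t\langle\lambda,F(u,y)\rangle. \tag{6}$$
Thus $F(u,y)\prec0$ implies $F(u,x)\succ0$, which is (v). If $x_0\notin S$, Corollary 1 applies. Otherwise take $x^*=x_0$.

Suppose that $S=\{x^*\}$. Then $F(u,x^*)\preceq0$ for all $u\in K$. By (6) with $x=x^*$, we get $\langle\lambda,F(u,y)\rangle\ge0$ for $u=(1-t)x^*+ty$. Letting $t\to0$ gives (2). □

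## 3. A scalar procedure

In this section $f:K\times K\to\mathbf R$ vanishes on the diagonal, is convex in its second argument, and is $L$-Lipschitz in each argument. No monotonicity is assumed.

We call $z$ a *break point* of $f$ if there are distinct $x,y\in\operatorname{int}K$ such that $z\in\,]x,y[$ and
$$f(z,x)\ge0,\qquad f(z,y)\ge0,\qquad f(x,z)>0,\qquad f(y,z)>0. \tag{7}$$
Thus scalar pseudomonotonicity fails on both sides of $z$.

Fix $0<\varepsilon\le LD$. The function $f$ is accessed through two kinds of queries.

**(Q1)** For $x\in K$, obtain $w(x)\in K$ with $f(x,w(x))\le\min_{y\in K}f(x,y)+\varepsilon/2$.

**(Q2)** For $x\in\operatorname{int}K$, obtain a subgradient $s(x)$ of $f(x,\cdot)$ at $x$.

The first query is a scalar convex program. The answer to the second satisfies
$$\|s(x)\|\le L,\qquad f(x,y)\ge\langle s(x),y-x\rangle\quad\forall y\in K. \tag{8}$$
If $f(x,y)=\langle a(x),y-x\rangle$, each query needs just one value of $a$. Put
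$$\tau:=\frac{\varepsilon}{4LD},\qquad\theta:=\frac{\tau^2}2,\qquad\gamma:=\theta LD=\frac{\varepsilon^2}{32LD},\qquad T:=\Big\lceil3n\ln\frac1\theta\Big\rceil .$$

**Lemma 1.** *There is a deterministic procedure that makes at most $T+1$ queries* (Q1) *and at most $T+1+\lceil\log_2(LD/\varepsilon)\rceil$ queries* (Q2), *and returns $\hat x\in K$ with one of the following properties:*

(α) $f(\hat x,y)\ge-\varepsilon$ *for all* $y\in K$;

(β) *$\hat x$ is within distance $\varepsilon/L$ of a break point of $f$, and no $z\in K$ satisfies $f(u,z)\le\gamma$ for all $u\in K$.*

*Proof.* To *test* a point $x\in\operatorname{int}K$, obtain $w=w(x)$. If $f(x,w)\ge-\varepsilon/2$, return $\hat x:=x$; then (α) holds.

Otherwise, for $0<t\le\tau$, the point $u:=x+t(w-x)$ lies in $\operatorname{int}K$, and
$$\langle s(u),w-u\rangle\le f(u,w)<-\frac\varepsilon2+L\tau D=-\frac\varepsilon4 .$$
Since $x-u=-\frac t{1-t}(w-u)$, it follows that
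$$\langle s(u),x-u\rangle>\frac{t\varepsilon}4. \tag{9}$$
We describe the procedure in the case that no test stops it.

*Step 1: cuts.* Let $K_0:=K$. For $k=1,\dots,T$, test the centroid $x_k$ of $K_{k-1}$, and put
$$u_k:=x_k+\tau(w(x_k)-x_k),\qquad s_k:=s(u_k),$$
$$K_k:=\{z\in K_{k-1}\mid\langle s_k,z-x_k\rangle\le0\}.$$
By (9), $\langle s_k,x_k-u_k\rangle>2\gamma$. In particular $s_k\ne0$, and each $K_k$ is a convex body.

A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [7]. Therefore
$$\operatorname{vol}K_T\le(1-1/e)^T\operatorname{vol}K<\theta^n\operatorname{vol}K. \tag{10}$$
Define the affine functions $h_k(z):=\langle s_k,z-u_k\rangle-\gamma$. We claim that
$$\max_{1\le k\le T}h_k(z)>0\quad\forall z\in K. \tag{11}$$
If this failed at $z$, every $z'\in z+\theta(K-z)$ would satisfy
$$\langle s_k,z'-u_k\rangle\le\gamma+\theta LD=2\gamma<\langle s_k,x_k-u_k\rangle$$
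for all $k$. Then $z+\theta(K-z)\subseteq K_T$, contrary to (10).

By (8) and (11), the second assertion in (β) holds.

*Step 2: a point that violates a whole subfamily.* For a nonempty $I\subseteq\{1,\dots,T\}$ let
$$Q_I:=\operatorname{conv}\{u_k\mid k\in I\},\qquad v(I):=\min_{z\in Q_I}\ \max_{k\in I}h_k(z).$$
Computing $v(I)$ is a linear program and needs no query. By (11), $v$ is positive on the full index set. On singletons it equals $-\gamma$. Delete indices one at a time, as long as some deletion keeps $v$ positive. We arrive at a set $I$ with $|I|\ge2$ such that
$$v(I)>0,\qquad v(I\setminus\{j\})\le0\quad\forall j\in I.$$

Let $\bar x\in Q_I$ attain $v(I)$. We claim that
$$h_k(\bar x)=v(I)>0\quad\forall k\in I. \tag{12}$$
Suppose that $h_j(\bar x)<v(I)$ for some $j\in I$. Choose $p\in Q_{I\setminus\{j\}}$ with $h_k(p)\le0$ for all $k\in I\setminus\{j\}$. At $(1-t)\bar x+tp$, these functions are at most $(1-t)v(I)$. For small $t>0$, the value of $h_j$ there is also below $v(I)$. This contradicts the definition of $v(I)$ and proves (12).

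*Step 3: a conflicting pair.* Call a pair $(x,y)$ of interior points *conflicting* if the subgradients obtained at them satisfy
$$\langle s(x),y-x\rangle>0,\qquad\langle s(y),x-y\rangle>0.$$
The point $\bar x$ is interior. Test it, and put $y:=\bar x+\theta(w(\bar x)-\bar x)$. By (9), $\langle s(y),\bar x-y\rangle>0$. Since $\bar x\in Q_I$, some $k\in I$ satisfies $\langle s(y),u_k-y\rangle>0$. By (12),
$$\langle s_k,y-u_k\rangle>\gamma-\theta LD=0.$$
Thus $(u_k,y)$ is conflicting.

*Step 4: bisection.* We first show that every conflicting pair $(x,y)$ has a break point between its members. By (8), $f(x,z)>0$ for $z\in\,]x,y]$ and $f(y,z)>0$ for $z\in[x,y[$. Consider the relatively closed sets
$$\{z\in\,]x,y[\ \mid f(z,y)\ge0\},\qquad\{z\in\,]x,y[\ \mid f(z,x)\ge0\}.$$
They cover $]x,y[$, because $f(z,\cdot)$ is convex and vanishes at $z$. By continuity, the first contains the points near $x$ and the second the points near $y$. As $]x,y[$ is connected, they have a common point, and it satisfies (7).

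Now let $z$ be the midpoint of a conflicting pair $(x,y)$, and obtain $s(z)$. If $\langle s(z),y-x\rangle$ is positive, then $(z,y)$ is conflicting. If it is negative, then $(x,z)$ is conflicting. If it is zero, then $z$ is a break point by (8), and we return it.

After at most $\lceil\log_2(LD/\varepsilon)\rceil$ bisections, the two points are at distance at most $\varepsilon/L$. We return either of them, and (β) holds. □

*Remark 2.* Centroids can be avoided. Suppose that $K$ contains a ball of radius $r$ and lies in a known ball of radius $R$. Suppose also that we can decide whether a point is in $\operatorname{int}K$ and, if it is not, obtain a half-space containing $K$ with that point on its boundary.

In Step 1 we may then use the ellipsoid method [6]. At interior centres we make the cut described above, and at other centres we cut with the given half-space. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. The proof of (11) therefore applies after $T'=O(n^2\log(R/r\theta))$ cuts, with $k$ ranging over the interior centres.

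Apart from the queries, the work then consists of $T'$ ellipsoid updates and $O(T'^2)$ linear programs, each with $O(T')$ variables and constraints. Exact arithmetic is assumed throughout this section.

*Remark 3.* Cutting with a subgradient taken at an auxiliary point is familiar from combined relaxation methods [9]. Its use for obtaining (11) follows [1]. Step 2 is a constructive form of the known equivalence between the KKM condition and the finite intersection property for maps with convex values; see [10], where the observation is credited to R. John. Steps 3 and 4 turn the failure of the cuts into a single point, which is what the next section needs.

## 4. Reduction of the computation to the scalar case

With two criteria, a break point of one criterion is an exact solution of the vector problem.

**Lemma 2.** *Assume* (H), *and let*
$$P=\{z\in Z\mid\langle\lambda_1,z\rangle\ge0,\ \langle\lambda_2,z\rangle\ge0\}\quad\text{with }\lambda_1,\lambda_2\in B. \tag{13}$$
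*Then every break point of $\langle\lambda_1,F\rangle$ solves* (1).

*Proof.* Put $f_i:=\langle\lambda_i,F\rangle$, and let $z\in\,]x,y[$, with $x,y\in\operatorname{int}K$, satisfy (7) for $f_1$. By convexity, one of $f_2(z,x)$ and $f_2(z,y)$ is nonnegative. Since (7) is symmetric in $x$ and $y$, we may assume that
$$f_1(z,y)\ge0,\qquad f_2(z,y)\ge0.$$

Suppose that $F(z,w)\prec0$ for some $w\in K$. For small $\delta>0$, the point $y_\delta:=y+\delta(y-w)$ belongs to $K$. Since $y=(y_\delta+\delta w)/(1+\delta)$, convexity gives
$$f_i(z,y_\delta)\ge(1+\delta)f_i(z,y)-\delta f_i(z,w)>0,\qquad i=1,2.$$
By (13), $F(z,y_\delta)\succ0$. By (3), $F(y_\delta,z)\prec0$, and hence $f_1(y_\delta,z)<0$. Letting $\delta\to0$, we get $f_1(y,z)\le0$, contrary to (7). □

**Theorem 2.** *Assume* (H), *and let $0<\varepsilon\le LD$. Suppose that one of the following holds:*

(a) *$P$ has the form* (13), *and $\lambda:=\lambda_1$;*

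(b) *the solution set of* (1) *has diameter at most $\varepsilon^2/(32L^2D)$, and $\lambda\in B$ is arbitrary.*

*Then the procedure of Lemma 1, applied to $f:=\langle\lambda,F\rangle$, returns an $\varepsilon$-solution of* (1) *after*
$$O\big(n\log(2LD/\varepsilon)\big)$$
*queries* (Q1) *and* (Q2). *The implied constant is absolute.*

*Proof.* If (α) holds, then $\psi(F(\hat x,y))\ge f(\hat x,y)\ge-\varepsilon$ for all $y\in K$.

Suppose that (a) and (β) hold. By Lemma 2 there is a solution $z$ with $\|\hat x-z\|\le\varepsilon/L$. For every $y\in K$,
$$\psi(F(\hat x,y))\ge\psi(F(z,y))-L\|\hat x-z\|\ge-\varepsilon .$$

Under (b), alternative (β) cannot occur. To see this, fix $z\in S$. For each $u\in K$, Corollary 2 gives $x^*\in S$ with $f(u,x^*)\le0$. Therefore
$$f(u,z)\le L\|z-x^*\|\le\gamma\quad\forall u\in K,$$
which (β) excludes. □

*Remark 4.* Every admissible cone in a two-dimensional space has the form (13). Case (a) imposes no uniqueness, strong monotonicity or error bound, and the procedure never evaluates the second criterion. The first criterion by itself need not be pseudomonotone or have a Minty solution. If the scalar procedure fails to solve its own problem, it ends next to a solution of the vector problem.

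Case (b) covers every problem with a unique solution, for every $\varepsilon$. The bound does not depend on $Z$ or $P$.

## 5. A limit of the reduction

Corollary 2 provides a solution that is at least as good as a prescribed point $x_0$. If $F(x,y)=h(y)-h(x)$ with $h$ continuous and $P$-convex, one finds such a solution by minimizing the convex function $\psi(h(\cdot)-h(x_0))$. For equilibrium problems the task is much harder, even when $F(x,y)+F(y,x)=0$.

Let $P=\mathbf R^m_+$ and $c=(1,\dots,1)$, so that $B$ is the unit simplex. Let $K=[-1,2]^{2m+2}$ and
$$F_i(x,y)=\langle M_ix+b_i,\ y-x\rangle,\qquad i=1,\dots,m, \tag{14}$$
where the matrices $M_i$ are skew-symmetric. Then $F(y,x)=-F(x,y)$, and (H) holds.

**Theorem 3.** *The following problem is PPAD-hard. Given $m$ and data* (14) *with rational entries in $[-1,1]$, find an $\varepsilon$-solution $x$ of* (1) *with $F(0,x)\preceq\varepsilon c$, where $\varepsilon=m^{-2}$.*

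*Proof.* We use the theorem of Chen, Deng and Teng [5]: for a $k\times k$ bimatrix game with payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/k$ by deviating. We may assume that $k\ge16$.

Replace each payoff $a$ by $(1+a)/2$, and call the resulting matrices $A_1,A_2$. Put $m:=2k$ and form the usual symmetrization
$$G:=\begin{pmatrix}0&A_1\\A_2^{\mathsf T}&0\end{pmatrix}.$$
Write $x=(u,v,w,t)\in\mathbf R^m\times\mathbf R^m\times\mathbf R\times\mathbf R$. With $e_i$ the unit vectors of $\mathbf R^m$, define
$$M_ix+b_i:=\big(v-tGe_i,\ \ e_i-u,\ \ t-1,\ \ \langle u,Ge_i\rangle-w\big).$$
Here $b_i=(0,e_i,-1,0)$, and
$$\langle M_ix,x\rangle=\langle v-tGe_i,u\rangle-\langle u,v\rangle+tw+(\langle u,Ge_i\rangle-w)t=0.$$
So $M_i$ is skew-symmetric. Also, $F_i(0,x)=v_i-w$.

For $\lambda\in B$ put
$$a_\lambda(x):=\sum_i\lambda_i(M_ix+b_i)=\big(v-tG\lambda,\ \ \lambda-u,\ \ t-1,\ \ \langle u,G\lambda\rangle-w\big).$$
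This map vanishes at
$$x_\lambda:=(\lambda,\ G\lambda,\ \langle\lambda,G\lambda\rangle,\ 1)\in[0,1]^{2m+2}.$$
By skew-symmetry, $\langle a_\lambda(x),x_\lambda-x\rangle=0$ for every $x$.

Let $x$ be as in the statement. By the minimax theorem, some $\lambda\in B$ satisfies $\langle a_\lambda(x),y-x\rangle\ge-\varepsilon$ for all $y\in K$. Since $K$ contains $x_\lambda+[-1,1]^{2m+2}$, we obtain
$$\|a_\lambda(x)\|_1\le\varepsilon. \tag{15}$$
Given $x$, a vector $\lambda\in B$ satisfying (15) can be found by linear programming. Fix any such $\lambda$. The entries of $G\lambda$ lie in $[0,1]$, so (15) gives, for each $i$,
$$|v_i-(G\lambda)_i|+|w-\langle\lambda,G\lambda\rangle|\le\varepsilon .$$
Together with $v_i-w\le\varepsilon$, this yields
$$\rho:=\max_i(G\lambda)_i\le\langle\lambda,G\lambda\rangle+2\varepsilon. \tag{16}$$

Write $\lambda=(p,q)$ with $p,q\in\mathbf R^k$, and let $\alpha,\beta$ be the sums of the entries of $p,q$. Since all payoffs lie in $[1/2,1]$, we have $\rho\ge\max\{\alpha,\beta\}/2\ge1/4$ and $\langle\lambda,G\lambda\rangle\le2\alpha\beta$. As $2\varepsilon\le1/8$, inequality (16) gives $\alpha\beta\ge1/16$.

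By (16), the nonnegative numbers $\lambda_i(\rho-(G\lambda)_i)$ have sum at most $2\varepsilon$. Hence
$$\alpha\max_i(A_1q)_i-\langle p,A_1q\rangle\le2\varepsilon,\qquad
\beta\max_j(A_2^{\mathsf T}p)_j-\langle p,A_2q\rangle\le2\varepsilon .$$
Dividing by $\alpha\beta$, we see that at $(p/\alpha,q/\beta)$ neither player can gain more than $32\varepsilon$. In the original game, the gain is at most $64\varepsilon=16/k^2\le1/k$. □

*Remark 5.* In these instances every $x_\lambda$ solves (1), so a solution can be written down at once. The difficulty lies entirely in the comparison with $x_0=0$. Unless PPAD has polynomial-time algorithms, Corollary 2 therefore has no general polynomial-time counterpart, although every linear scalarization of (14) is an affine monotone problem.
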